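\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hx}{\hat{x}}
\newcommand{\xs}{x_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\bf The Cost of a Single Call in Stochastic\\ Monotone Root-Finding under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stream of random monotone $L$-Lipschitz operators on $\R^d$, $d\ge2$, which share a root within distance $R$ of the initial point. We determine, up to logarithmic factors and for small $\eps$, the oracle complexity of single-call methods, which evaluate each sample only once. Reducing the mean squared sample residual to $\eps^2$ takes $\widetilde\Theta(dL^2R^2/\eps^2)$ calls. If the mean operator is $\mu$-strongly monotone and $\kappa=L/\mu\ge8$, finding the root to within $\eps$ takes $\widetilde\Theta(\kappa\min\{\kappa,\sqrt d\}\log(R/\eps))$ calls. On our hard instances, Polyak extragradient with two calls per sample needs only $O(L^2R^2/\eps^2)$ and $O(\kappa\log(R/\eps))$ calls, respectively. Hence no single-call method, even a randomized one, preserves its stochastic guarantees. The new upper bounds combine a random extrapolation with a Polyak-type correction of a Gaussian measure. They count operator evaluations, not arithmetic.
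\end{abstract}

\noindent\textbf{Keywords:} Single-call methods; Polyak step-sizes; monotone root-finding; interpolation; oracle lower bounds

\smallskip
\noindent\textbf{Mathematics Subject Classification} 65K15, 47H05, 90C33, 62L20, 68Q25

\section{Introduction}

Many problems in min-max optimization and learning in games ask for a zero of a monotone operator that can be accessed only through samples $F_\xi:\R^d\to\R^d$. In the \emph{interpolation} regime, all samples vanish at a common point $\xs$.

The extragradient (EG) method \cite{korpelevich} evaluates the operator twice per iteration. When both evaluations use the same sample, EG keeps its deterministic rates under interpolation \cite{mishchenko,gorbunov}. Same-sample and independent-sample versions of EG are compared in \cite{yoonloizou}.

Single-call methods, starting with Popov's \cite{popov}, replace the first evaluation by a stored one. Their stochastic versions draw a fresh sample for every call \cite{hsieh,choudhury}. For $L$-Lipschitz samples with a $\mu$-strongly monotone mean, the complexity bound of \cite{choudhury} under interpolation is quadratic in $\kappa=L/\mu$. When the operator varies periodically, optimistic methods can diverge on games where EG converges \cite{feng}. These results concern particular recursions and do not exclude better single-call methods.

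Polyak extragradient (PolyakEG) chooses its correction step by projecting onto a separating half-space \cite{solodov,yoon}. Yoon, Choudhury, Greenberg and Loizou \cite{yoon} prove convergence both for a fixed operator and for sampled operators under interpolation. Li \cite{li} asked whether a single call can preserve the guarantees of PolyakEG. For a fixed operator, Li's method SPolyakEG does preserve their order. This leaves the stochastic half of the question:
\begin{quote}
Under interpolation, can any single-call method match PolyakEG? If not, how much does the missing call cost?
\end{quote}

We show that no such method exists, and we determine the cost up to logarithms. In the following summary, the samples are monotone and $L$-Lipschitz, $d\ge2$, and $\|x_0-\xs\|\le R$. Success is required with probability $2/3$. Residual targets satisfy $\eps\le LR/800$, and distance targets satisfy $\eps\le R/400$.
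\begin{itemize}
\item Finding $\bar x$ with $\E_\xi\|F_\xi(\bar x)\|^2\le\eps^2$ takes $\Theta(dL^2R^2/\eps^2)$ single calls, up to a factor $\log(dLR/\eps)$. This is $d$ times the two-call bound.
\item For $\beta\le1/2$ and $\eps\le LR/d$, finding $\bar x$ with $\PP_\xi(\|F_\xi(\bar x)\|>\eps)\le\beta$ takes $\Theta(d\log(LR/\eps)/\beta)$ single calls, with no logarithmic gap.
\item If the mean is $\mu$-strongly monotone and $\kappa\ge8$, reaching distance $\eps$ requires
\[
\Omega\bigl(\kappa\min\{\kappa,\sqrt d\}\log(R/\eps)\bigr)
\]
single calls. Thus the quadratic dependence on $\kappa$ is necessary when $\kappa\le\sqrt d$. For larger $\kappa$, a new method attains the bound up to logarithms. It does so up to an absolute constant when $d\kappa\le R/\eps\le\exp(e^{\sqrt d})$.
\item For an arbitrary sequence of such operators with a common root, our randomized method meets a residual of size at least $\eps$ in $O(d\log(dLR/\eps))$ rounds in expectation. Every deterministic single-call method, including SPolyakEG, can be forced to do so in about $(LR/\eps)^{d-1}$ rounds.
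\end{itemize}

Several ingredients have predecessors. Cutting through a centroid goes back to Levin and Newman \cite{levin,newman}. Anagnostides, Farina, Sandholm and Zhang \cite{anagnostides} use an extragradient step to obtain strictly separating cuts for a fixed operator. We obtain such cuts without the second call, from a random perturbation of the kind used in bandit optimization \cite{flaxman}. Continuous exponential weights and the shrinking argument in Theorem~\ref{thm:fejer} are standard in online learning \cite{hazan}. The sum of cut depths in that theorem is the regret of the cutting-plane game studied in \cite{gollapudi,sakaue}. To our recollection, regret of order $\sqrt d$ has recently been announced in that area, and we claim no priority for that order. The volume-dependent form that we need is proved below.

\section{Preliminaries}

We write $B(z,\rho)$ for the closed Euclidean ball and $\log$ for the natural logarithm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $d\ge2$.

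\begin{definition}[Monotonicity and Lipschitz continuity]
An operator $F:\R^d\to\R^d$ is $\mu$-strongly monotone if $\ip{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2$ for all $x,y$. It is monotone if this holds with $\mu=0$. It is $L$-Lipschitz if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$.
\end{definition}

\begin{assumption}[Interpolation]\label{as:int}
Every $F_\xi$ is monotone and $L$-Lipschitz, and there is $\xs\in B(x_0,R)$ with $F_\xi(\xs)=0$ for all $\xi$.
\end{assumption}

\begin{assumption}[Strong monotonicity in the mean]\label{as:sm}
The operator $\E_\xi F_\xi$ is $\mu$-strongly monotone with $\mu>0$. We put $\kappa=L/\mu$.
\end{assumption}

Assumption~\ref{as:sm} follows from the \emph{samplewise condition} that each $F_\xi$ is $\mu_\xi$-strongly monotone, with $\mu_\xi\ge0$ and $\E\mu_\xi\ge\mu$. Our upper bounds need only Assumption~\ref{as:sm}. Our hard instances satisfy the samplewise condition.

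\begin{definition}[Single-call method]
In round $k$ the method chooses $\hx_k\in\R^d$ as a measurable function of its past observations and its random bits. An independent sample $\xi_k$ is then drawn, and the method observes only $g_k=F_{\xi_k}(\hx_k)$. After $N$ rounds it outputs a point $\bar x$. It knows $d,L,R,x_0$, the target accuracy and, when relevant, $\mu$.
\end{definition}

Memory and computation are unrestricted, and a minibatch counts as several rounds. A sample cannot be revisited, so the model does not cover finite sums whose components can be selected at will. We consider three criteria:
\begin{align}
\PP_\xi(\|F_\xi(\bar x)\|>\eps)&\le\beta,\tag{C1}\label{C1}\\
\E_\xi\|F_\xi(\bar x)\|^2&\le\eps^2,\tag{C2}\label{C2}\\
\|\bar x-\xs\|&\le\eps.\tag{C3}\label{C3}
\end{align}
A method \emph{solves} a criterion if it meets it with probability at least $2/3$ on every admissible instance. Criteria \eqref{C1} and \eqref{C2} measure how nearly $\bar x$ is a common root. We make no separation claim for the weaker criterion $\|\E_\xi F_\xi(\bar x)\|\le\eps$ under mere monotonicity.

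We also consider \emph{varying operators}. Here $F_1,F_2,\dots$ is any sequence of monotone $L$-Lipschitz operators with a common root $\xs\in B(x_0,R)$, and $g_k=F_k(\hx_k)$. The operator $F_k$ may depend on all earlier rounds, but not on the random bits drawn in round $k$. An \emph{$\eps$-mistake} is a round with $\|g_k\|\ge\eps$. Independent samples are the special case $F_k=F_{\xi_k}$.

\section{Single-call Polyak-type algorithms with random extrapolation}

\subsection{From two calls to one}

Given $x_k$ and any point $\hx_k$, the Polyak correction is
\begin{equation}\label{eq:polyak}
\alpha_k=\frac{[\ip{g_k}{x_k-\hx_k}]_+}{\|g_k\|^2},\qquad x_{k+1}=x_k-\alpha_kg_k,
\end{equation}
with $\alpha_k=0$ if $g_k=0$. Expanding the square gives
\begin{equation}\label{eq:basic}
\|x_{k+1}-\xs\|^2=\|x_k-\xs\|^2-\alpha_k^2\|g_k\|^2-2\alpha_k\ip{g_k}{\hx_k-\xs},
\end{equation}
and the last inner product is nonnegative by monotonicity.

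Two-call PolyakEG takes $\hx_k=x_k-F_k(x_k)/(2L)$. Then
\[
\|g_k-F_k(x_k)\|\le\tfrac12\|F_k(x_k)\|,\qquad \|\hx_k-\xs\|\ge\tfrac12\|x_k-\xs\|.
\]
If $F_k(x_k)\ne0$, the first inequality gives $\alpha_k\ge1/(3L)$ \cite[Lemma 3.2]{yoon}. So if $F_k$ is $\mu_k$-strongly monotone, with $\mu_k\ge0$, then
\begin{equation}\label{eq:two}
\|x_{k+1}-\xs\|^2\le\Bigl(1-\frac{\mu_k}{6L}\Bigr)\|x_k-\xs\|^2-\frac{\|F_k(x_k)\|^2}{36L^2}.
\end{equation}
By summation and Markov's inequality, a uniformly random iterate solves \eqref{C2} with $O(L^2R^2/\eps^2)$ calls. Under the samplewise condition, the last iterate solves \eqref{C3} with $O(\kappa\log(R/\eps))$ calls. These are the known two-call benchmarks.

\subsection{Polyak step-size with a random extrapolation}

SPolyakEG extrapolates along $g_{k-1}$. With fresh samples, this vector belongs to a different operator, and the delayed critical condition of \cite{li} need not hold. We extrapolate in a random direction instead. For a residual threshold $\eta>0$, put
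\begin{equation}\label{eq:param}
r=\frac{\eta}{4L\sqrt d},\qquad \delta=\frac{\eta}{20Ld},\qquad \hx_k=x_k+ru_k,
\end{equation}
where $u_k$ is uniform on the unit sphere. We call round $k$ \emph{accepted} if the Polyak step has length at least $\delta$, that is,
\begin{equation}\label{eq:acc}
g_k\ne0\quad\text{and}\quad\ip{g_k}{x_k-\hx_k}\ge\delta\|g_k\|.
\end{equation}

\subsection{The algorithms}

To obtain the right dependence on $d$, we apply the correction to a measure rather than to a point. In an accepted round, Algorithm~\ref{alg:cut} conditions a Gaussian on a half-space and also shifts its center along $-g_k$. The shift exploits rare deep cuts. The conditioning exploits frequent shallow cuts, and it pays for the variance of the shifts.

\begin{algorithm}[H]
\caption{CPolyak$(K,z,\rho,\eta,T)$}\label{alg:cut}
\begin{algorithmic}[1]
\REQUIRE A convex body $K\subset B(z,\rho)$, a threshold $\eta>0$, and a number of rounds $T$.
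\STATE Define $r,\delta$ by \eqref{eq:param}. Set $\sigma=\rho/\sqrt d$, $a_1=z$, $K_1=K$.
\FOR{$k=1,\dots,T$}
\STATE Let $x_k$ be the mean of $\mathcal N(a_k,\sigma^2I)$ conditioned on $K_k$.
\STATE Draw $u_k$, set $\hx_k=x_k+ru_k$, and observe $g_k=F_k(\hx_k)$.
\IF{\eqref{eq:acc} holds}
\STATE $\nu_k=g_k/\|g_k\|$,\quad $K_{k+1}=K_k\cap\{x:\ip{\nu_k}{x_k-x}\ge0\}$,\quad $a_{k+1}=a_k-\frac\sigma3\nu_k$.
\ELSE
\STATE $K_{k+1}=K_k$,\quad $a_{k+1}=a_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Under strong monotonicity we run Algorithm~\ref{alg:cut} in phases and keep all cuts. Each phase either reduces the volume substantially or halves the radius.

\begin{algorithm}[H]
\caption{Restarted CPolyak}\label{alg:restart}
\begin{algorithmic}[1]
\REQUIRE An accuracy $\eps\in(0,R]$ and a failure probability $\zeta\in(0,1)$.
\STATE $\eta=\mu\eps/8$,\quad $\ell=\log(320d\kappa R/\eps)$,\quad $b=\log(3\ell/\zeta)$,\quad $T=\lceil1500\kappa(\sqrt d+b)\rceil$.
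\STATE $z=x_0$,\quad $\rho=2R$,\quad $K=B(z,\rho)$.
\WHILE{$\rho>\eps$, $\vol K>0$, and fewer than $\lfloor3\ell\rfloor$ phases have been run}
\STATE Run CPolyak$(K,z,\rho,\eta,T)$. Let $K'=K_{T+1}$ and $z'=T^{-1}\sum_{k=1}^Tx_k$.
\IF{$\vol K'\le e^{-d}\vol K$}
\STATE $K\leftarrow K'$. \hfill(volume phase)
\ELSE
\STATE $z\leftarrow z'$,\quad $\rho\leftarrow\rho/2$,\quad $K\leftarrow K'\cap B(z,\rho)$. \hfill(radius phase)
\ENDIF
\ENDWHILE
\RETURN $z$.
\end{algorithmic}
\end{algorithm}

Both algorithms use exact means, and Algorithm~\ref{alg:restart} also uses exact volumes. These require no operator evaluations. We do not analyze their arithmetic cost.

\section{Convergence analysis}

We first show that a large residual leads to an accepted round with constant probability. We then prove a Fej\'er-type inequality for measures, from which both rates follow.

\subsection{A random critical condition}

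\begin{lemma}\label{lem:acc}
Let $F_k$ be $L$-Lipschitz with $\|F_k(x_k)\|\ge\eta$, and let $\hx_k$ be given by \eqref{eq:param}. Then
\[
\|g_k-F_k(x_k)\|\le\frac{\|F_k(x_k)\|}{4\sqrt d},\qquad\|g_k\|\le\tfrac54\|F_k(x_k)\|,
\]
and \eqref{eq:acc} holds with probability at least $3/32$ over $u_k$.
\end{lemma}

\begin{proof}
Write $f=F_k(x_k)$. The two inequalities follow from $\|g_k-f\|\le Lr\le\|f\|/(4\sqrt d)$.

The variable $W=\ip{f}{u_k}^2/\|f\|^2$ has $\E W=1/d$ and $\E W^2\le3/d^2$. The Paley--Zygmund inequality gives $\PP(W\ge1/(4d))\ge3/16$. By symmetry, $\ip{f}{-u_k}\ge\|f\|/(2\sqrt d)$ with probability at least $3/32$. On this event,
\[
\ip{g_k}{x_k-\hx_k}=r\ip{g_k}{-u_k}\ge\frac{r\|f\|}{4\sqrt d}\ge\frac{r\|g_k\|}{5\sqrt d}=\delta\|g_k\|.
\]
The inner product is positive, so $g_k\neq0$.
\end{proof}

This already gives a convergent method with $O(d)$ arithmetic per round, at the price of an extra factor $d$ in the number of calls.

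\begin{proposition}[Euclidean version]\label{prop:euclid}
Let $0<\eps\le LR$ and $J=\lceil\log_2(2LR/\eps)\rceil$. Start at $x_0$. In each round draw $\eta$ uniformly from $\{2^j\eps:0\le j<J\}$, extrapolate by \eqref{eq:param}, and correct by \eqref{eq:polyak}. For varying operators,
\[
\E\sum_{k}\|F_k(x_k)\|^2\,\mathbf 1\{\|F_k(x_k)\|\ge\eps\}\le2\cdot10^4\,Jd^2L^2R^2.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:basic}, we have $\|F_k(x_k)\|\le LR$ and $\sum_k\alpha_k^2\|g_k\|^2\le R^2$. If $\|F_k(x_k)\|\ge\eps$, then with probability $1/J$ the threshold lies in $(\|F_k(x_k)\|/2,\|F_k(x_k)\|]$. By Lemma~\ref{lem:acc}, the event $\alpha_k\|g_k\|\ge\|F_k(x_k)\|/(40Ld)$ therefore has conditional probability at least $3/(32J)$. Taking expectations and summing proves the claim.
\end{proof}

\subsection{A Fej\'er-type inequality for measures}

Let $X$ have the law $\mathcal N(a,\sigma^2I)$ conditioned on a convex body, and let $\nu$ be a unit vector. We use two classical facts.
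\begin{itemize}
\item Every half-space containing $\E X$ has probability at least $1/e$. This is Gr\"unbaum's inequality for log-concave densities \cite{lovasz}.
\item $\operatorname{Var}\ip{\nu}{X}\le\sigma^2$. This is the Brascamp--Lieb inequality \cite{brascamp}.
\end{itemize}

\begin{lemma}\label{lem:mass}
The variable $Y=\ip{\nu}{\E X-X}$ satisfies $\E[e^{Y/(3\sigma)}\mathbf 1\{Y\ge0\}]\le e^{-1/9}$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\log\E e^{tY}$, so that $\psi(0)=\psi'(0)=0$. Tilting by $e^{tY}$ only changes $a$, and $\psi''(t)$ is the variance of $Y$ under the tilted law. Hence $\psi''\le\sigma^2$ and $\E e^{2Y/(3\sigma)}\le e^{2/9}$. Since $Y$ has a density, $\PP(Y\ge0)\le1-1/e\le e^{-4/9}$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

Define the \emph{depth} of round $k$ by $\Delta_k=\ip{\nu_k}{x_k-\xs}$ if the round is accepted, and by $\Delta_k=0$ otherwise. Let $M$ be the number of accepted rounds.

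\begin{theorem}[Fej\'er-type inequality]\label{thm:fejer}
Run Algorithm~\ref{alg:cut} on varying operators, with $B(\xs,\delta)\subset K$. Then, on every sample path, $B(\xs,\delta)\subset K_{T+1}$, $0\le\Delta_k\le2\rho$, and
\begin{equation}\label{eq:fejer}
\frac M9+\frac{\sqrt d}{6\rho}\sum_{k=1}^T\Delta_k\le\frac{6d}5+\log\frac{\vol K}{\vol K_{T+1}}.
\end{equation}
\end{theorem}

\begin{proof}
In an accepted round, \eqref{eq:acc} and monotonicity give
\[
\Delta_k=\ip{\nu_k}{x_k-\hx_k}+\ip{\nu_k}{\hx_k-\xs}\ge\delta.
\]
So the cut retains $B(\xs,\delta)$. Moreover $\Delta_k\le2\rho$, because $x_k$ and $\xs$ lie in $B(z,\rho)$.

Let $\mathcal A_k$ be the set of accepted rounds before round $k$, and define
\[
w_k(x)=\mathbf 1_{K_k}(x)\exp\Bigl(-\frac{\|x-z\|^2}{2\sigma^2}+\frac1{3\sigma}\sum_{s\in\mathcal A_k}\ip{\nu_s}{x_s-x}\Bigr),\qquad Z_k=\int w_k.
\]
Completing the square shows that $w_k/Z_k$ is the density of $\mathcal N(a_k,\sigma^2I)$ conditioned on $K_k$. Its mean is $x_k$. Lemma~\ref{lem:mass} holds for every unit vector, so $Z_{k+1}\le e^{-1/9}Z_k$ in each accepted round. In the other rounds $Z_{k+1}=Z_k$. Thus
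\begin{equation}\label{eq:Zup}
Z_{T+1}\le e^{-M/9}\vol K.
\end{equation}

For a lower bound, consider $x=(\xs+y)/2$ with $y\in K_{T+1}$. Then $x\in K_{T+1}$ and $\|x-z\|^2/(2\sigma^2)\le d/2$. For each accepted round $s$ we have $\ip{\nu_s}{x_s-y}\ge0$, so $\ip{\nu_s}{x_s-x}\ge\Delta_s/2$. Integrating over these points $x$ gives
\[
Z_{T+1}\ge2^{-d}\vol(K_{T+1})\exp\Bigl(-\frac d2+\frac1{6\sigma}\sum_{k=1}^T\Delta_k\Bigr).
\]
Compare this with \eqref{eq:Zup}, and use $\frac12+\log2\le\frac65$ and $\sigma=\rho/\sqrt d$.
\end{proof}

\subsection{Sublinear rate}

\begin{theorem}\label{thm:mono}
Let $0<\eta\le LR$, and run CPolyak$(B(x_0,2R),x_0,2R,\eta,T)$ on varying operators. For every $T$,
\begin{equation}\label{eq:count}
\E\,\#\{k\le T:\|F_k(x_k)\|\ge\eta\}\le96\,d\log(133\,dLR/\eta).
\end{equation}
Consequently, for $0<\eps\le LR$ and $0<\beta\le1$, suitable choices of $\eta$ give the following.
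\begin{enumerate}
\item[(i)] The expected number of $\eps$-mistakes is $O(d\log(dLR/\eps))$, uniformly in $T$.
\item[(ii)] Under Assumption~\ref{as:int}, a uniformly random iterate solves \eqref{C1} after $O(d\log(dLR/\eps)/\beta)$ calls.
\item[(iii)] Under Assumption~\ref{as:int}, a uniformly random iterate solves \eqref{C2} after $O(dL^2R^2\eps^{-2}\log(dLR/\eps))$ calls.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\delta\le R$, Theorem~\ref{thm:fejer} applies. It gives
\[
M\le9d\Bigl(\frac65+\log\frac{2R}\delta\Bigr)\le9d\log(133\,dLR/\eta).
\]
Conditionally on the past and on $F_k$, a round with $\|F_k(x_k)\|\ge\eta$ is accepted with probability at least $3/32$. This proves \eqref{eq:count}. Denote its right-hand side by $H$.

For (i), take $\eta=\eps/2$. In an $\eps$-mistake we have $\|F_k(x_k)\|\ge\eps-Lr\ge\eta$.

For (ii) and (iii), let $\bar x$ be uniform on $x_1,\dots,x_T$. Since $\xi_k$ is independent of $x_k$, and $\|F_\xi(x_k)\|\le3LR$, we obtain
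\[
\E\,\PP_\xi(\|F_\xi(\bar x)\|\ge\eta)\le\frac HT,\qquad
\E\,\E_\xi\|F_\xi(\bar x)\|^2\le\eta^2+\frac{9L^2R^2H}T.
\]
For (ii), take $\eta=\eps$ and $T\ge3H/\beta$. For (iii), take $\eta=\eps/3$ and $T\ge41L^2R^2H/\eps^2$. Markov's inequality completes both proofs.
\end{proof}

\subsection{Linear convergence under $\mu$-strong monotonicity}

Write $\E_k$ for the expectation conditional on the rounds before round $k$.

\begin{lemma}\label{lem:depth}
Under Assumptions~\ref{as:int} and~\ref{as:sm},
\[
\E_k\Delta_k\ge\frac3{40L}\bigl(\mu\|x_k-\xs\|-\eta\bigr).
\]
\end{lemma}

\begin{proof}
Put $v=x_k-\xs$. As $\Delta_k\ge0$, we may assume $v\ne0$. Let $\phi=\ip{F_{\xi_k}(x_k)}{v}/\|v\|$, so that $\E_k\phi\ge\mu\|v\|$.

If $\phi>\eta$, then $\|F_{\xi_k}(x_k)\|>\eta$. By Lemma~\ref{lem:acc}, the round is accepted with probability at least $3/32$ over $u_k$, and $\|g_k\|\le\frac54L\|v\|$. Also $\ip{g_k}{v}\ge(\phi-Lr)\|v\|\ge(\phi-\eta)\|v\|$. So $\Delta_k\ge4(\phi-\eta)/(5L)$ upon acceptance. Therefore $\E_k\Delta_k\ge\frac3{40L}\E_k[\phi-\eta]_+$, which implies the claim.
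\end{proof}

\begin{theorem}[Linear convergence]\label{thm:linear}
Suppose that Assumptions~\ref{as:int} and~\ref{as:sm} hold, and let $0<\eps\le R$. With probability at least $1-\zeta$, Algorithm~\ref{alg:restart} returns $z$ with $\|z-\xs\|\le\eps$. It uses
\[
O\Bigl(\kappa\bigl(\sqrt d+\log(\ell/\zeta)\bigr)\ell\Bigr)\quad\text{calls},\qquad\ell=\log(320\,d\kappa R/\eps).
\]
\end{theorem}

\begin{proof}
There are at most $3\ell$ phases of $T$ calls each, which gives the count. Here $\delta=\eps/(160d\kappa)$, so $\ell=\log(2R/\delta)$. We show that, with probability at least $1-\zeta$, every phase preserves the invariant
\begin{equation}\label{eq:inv}
B(\xs,\delta)\subset K\subset B(z,\rho).
\end{equation}
It holds initially. Suppose that it holds at the start of a phase.

The variables $U_k=\Delta_k/(2\rho)$ lie in $[0,1]$. Since $e^{-u}\le1-u/2$ on this interval, we have $\E_ke^{-U_k}\le\exp(-\E_kU_k/2)$. Hence $\exp\sum_k(\E_kU_k/2-U_k)$ has expectation at most one. By Markov's inequality, with conditional probability at least $1-e^{-b}$,
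\begin{equation}\label{eq:conc}
\sum_{k=1}^T\E_k\Delta_k\le2\sum_{k=1}^T\Delta_k+4\rho b.
\end{equation}

A volume phase preserves \eqref{eq:inv} by Theorem~\ref{thm:fejer}. In a radius phase, the logarithm in \eqref{eq:fejer} is less than $d$, so $\sum_k\Delta_k\le14\rho\sqrt d$. If \eqref{eq:conc} holds, Lemma~\ref{lem:depth} and convexity of the norm give
\[
\|z'-\xs\|\le\frac\eta\mu+\frac{40\kappa}{3T}\bigl(28\rho\sqrt d+4\rho b\bigr)\le\frac\eps8+\frac\rho4.
\]
Since $\eps<\rho$ and $\delta\le\rho/8$, it follows that $B(\xs,\delta)\subset B(z',\rho/2)$. Thus \eqref{eq:inv} is preserved. A union bound over the phases gives failure probability at most $3\ell e^{-b}=\zeta$.

While \eqref{eq:inv} holds, the volume of $K$ is nonincreasing and is at least $\vol B(\xs,\delta)$. So there are at most $\log(2R/\delta)=\ell$ volume phases. As long as $\rho>\eps$, fewer than $\log_2(2R/\eps)\le2\ell-1$ radius phases have occurred. Their sum is less than $\lfloor3\ell\rfloor$. The loop therefore ends with $\rho\le\eps$, and \eqref{eq:inv} gives $\|z-\xs\|\le\eps$.
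\end{proof}

\begin{remark}\label{rem:sgd}
For small $\kappa$, the classical forward step suffices. Query $\hx_k=x_k$ and set $x_{k+1}=x_k-\mu L^{-2}g_k$. Then $\E_k\|x_{k+1}-\xs\|^2\le(1-\kappa^{-2})\|x_k-\xs\|^2$. This solves \eqref{C3} with $O(\kappa^2\log(2R/\eps))$ calls.
\end{remark}

\section{Lower bounds}

\subsection{Random rotations about the root}

Fix $p\in(0,1]$ and $h\in[1/(3\sqrt d),1/4]$. Suppose first that $d$ is even. With probability $1-p$, the sample is the zero operator. With probability $p$, it is \emph{active} and equals
\begin{equation}\label{eq:hard}
F_\xi(x)=L\lambda\bigl(aI+\sqrt{1-a^2}\,S\bigr)(x-\xs).
\end{equation}
Here $\lambda$ is uniform on $[1/2,1]$, $a$ is uniform on $[h,2h]$, and $S=OS_0O^\top$. The matrix $S_0$ is fixed, skew-symmetric and orthogonal, and $O$ is Haar distributed on the orthogonal group. The variables $\lambda,a,O$ are independent.

For odd $d$, we use \eqref{eq:hard} on the first $d-1$ coordinates. We let $\xs$ and $x_0$ agree in the last coordinate, and give an active sample the last component $L(x-x_0)^{(d)}$.

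The matrix $aI+\sqrt{1-a^2}\,S$ is orthogonal with symmetric part $aI$. So in both cases every active sample is $L$-Lipschitz and $(Lh/2)$-strongly monotone, and it satisfies
\begin{equation}\label{eq:growth}
\|F_\xi(x)\|\ge\tfrac L2\|x-\xs\|.
\end{equation}
In particular, Assumption~\ref{as:int} holds, and the samplewise condition holds with $\mu=pLh/2$.

\begin{lemma}\label{lem:lower}
Let $0<\varrho\le R/400$ and $n_*=\log(R/\varrho)/(360h^2)$. For every randomized single-call method the following hold.
\begin{enumerate}
\item[(i)] If $p=1$, there is $\xs\in B(x_0,R)$ such that, with probability at least $5/6$, none of the first $\lfloor n_*\rfloor+1$ queries lies in $B(\xs,\varrho)$.
\item[(ii)] If the method uses $N\le n_*/(12p)$ calls, there is $\xs\in B(x_0,R)$ such that $\PP(\|\bar x-\xs\|\le\varrho)\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We reveal to the method which rounds are active. In odd dimension, the last component of each response then carries no further information and can be discarded. We may thus assume that $d$ is even and $h\ge1/(4\sqrt d)$. Draw $\xs$ uniformly from $B(x_0,R)$. It suffices to prove the bounds on average over $\xs$, so we may fix the random bits of the method. We first take $p=1$.

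\smallskip
\emph{Step 1: the law of a response.} Let $v_k=\hx_k-\xs\neq0$, and write $g_k=Ls_k\omega_k$ with $\|\omega_k\|=1$. Given the past, $s_k$ and $\omega_k$ are independent, and $s_k$ is uniform on $[\|v_k\|/2,\|v_k\|]$. The law of $\omega_k$ is invariant under orthogonal maps that fix $v_k$, and $\ip{\omega_k}{v_k}/\|v_k\|$ is uniform on $[h,2h]$.

One coordinate of a uniform point on the sphere has density $c_d(1-t^2)^{(d-3)/2}$, where
\[
c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\ge\frac{\sqrt d}5.
\]
Indeed, $c_2=1/\pi$, and $c_d\ge\sqrt{(d-2)/(2\pi)}$ for $d\ge3$. For $0\le t\le2h\le1/2$ this density is at least $(\sqrt d/5)e^{-4dh^2}$. So the density of $\omega_k$ with respect to the uniform probability measure is at most
\begin{equation}\label{eq:dir}
\frac{5e^{4dh^2}}{h\sqrt d}\le20e^{4dh^2}.
\end{equation}

\emph{Step 2: a reference law.} Set $m_0=R$ and $z_0=x_0$. Recursively, let
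\[
D_k=\|\hx_k-z_{k-1}\|+2m_{k-1},\qquad m_k=\min\{m_{k-1},s_k\}.
\]
Let $z_k=\hx_k$ if $s_k<m_{k-1}$, and $z_k=z_{k-1}$ otherwise. These quantities are functions of the transcript alone. Let $Q$ be the law of the transcript when, in each round, $\omega_k$ is uniform on the sphere and $s_k$ is independently uniform on $[0,D_k]$. The law $Q$ does not depend on $\xs$.

Under the true law, $\|z_{k-1}-\xs\|\le2m_{k-1}$. Hence
\[
s_k\le\|v_k\|\le D_k\le\|v_k\|+4m_{k-1}.
\]
The ratio of the true density of $s_k$ to its reference density is therefore at most
\[
\frac{2D_k}{\|v_k\|}\le2+\frac{8m_{k-1}}{s_k}\le10\,\frac{m_{k-1}}{m_k}.
\]
These ratios telescope. Together with \eqref{eq:dir}, this bounds the likelihood ratio of the first $j$ responses by
\begin{equation}\label{eq:lr}
\Lambda^j\frac R{m_j},\qquad\Lambda=200e^{4dh^2}\le e^{90dh^2},
\end{equation}
provided that $v_1,\dots,v_j\ne0$. The last inequality uses $dh^2\ge1/16$.

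\smallskip
\emph{Step 3: the first hit.} Let $E_j$ be the event that query $j+1$ is the first one in $B(\xs,\varrho)$. For fixed $\xs$, it is determined by the first $j$ responses. Under the true law, $m_j\ge\varrho/2$ on $E_j$. By \eqref{eq:lr},
\[
\PP(E_j\mid\xs)\le\frac{2R}\varrho\,\Lambda^j\,Q\bigl(\|\hx_{j+1}-\xs\|\le\varrho\bigr).
\]
Any ball of radius $\varrho$ has prior probability at most $(\varrho/R)^d$. Averaging over $\xs$ gives $\PP(E_j)\le2\Lambda^j(\varrho/R)^{d-1}$. Moreover, $\Lambda^{n_*}\le(R/\varrho)^{d/4}\le(R/\varrho)^{(d-1)/2}$. Therefore
\[
\sum_{0\le j\le n_*}\PP(E_j)\le3\Lambda^{n_*}(\varrho/R)^{d-1}\le3(\varrho/R)^{(d-1)/2}\le\frac3{20}<\frac16.
\]
This proves (i).

For (ii), Markov's inequality shows that more than $n_*$ rounds are active with probability at most $pN/n_*\le1/12$. Condition on a pattern of at most $n_*$ active rounds. The pattern is independent of $\xs$, and inactive rounds carry no information. Treat the output as one further active query. By Step 3, it lies in $B(\xs,\varrho)$ with probability at most $1/6$. The total is at most $1/12+1/6=1/4$.
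\end{proof}

\subsection{Complexity of randomized single-call methods}

\begin{theorem}\label{thm:lower}
Let $d\ge2$. The following bounds hold for all randomized single-call methods, already on affine samples satisfying Assumption~\ref{as:int}.
\begin{enumerate}
\item[(i)] For $\eps\le LR/800$ and $\beta\le1/2$, solving \eqref{C1} requires $\Omega(d\log(LR/\eps)/\beta)$ calls.
\item[(ii)] For $\eps\le LR/800$, solving \eqref{C2} requires $\Omega(dL^2R^2/\eps^2)$ calls.
\item[(iii)] For $\eps\le R/400$ and $\kappa\ge8$, solving \eqref{C3} under the samplewise condition requires $\Omega(\kappa\min\{\kappa,\sqrt d\}\log(R/\eps))$ calls.
\item[(iv)] For $\eps\le LR/800$, the worst-case expected number of $\eps$-mistakes over an infinite run is $\Omega(d\log(LR/\eps))$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lower}(ii), reaching $B(\xs,\varrho)$ with probability $2/3$ requires
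\begin{equation}\label{eq:master}
N>\frac{\log(R/\varrho)}{4320\,ph^2}.
\end{equation}

For (i), take $h=1/(3\sqrt d)$, $p=2\beta$ and $\varrho=2\eps/L$. By \eqref{eq:growth}, a point outside $B(\xs,\varrho)$ has residual larger than $\eps$ on every active sample. So it violates \eqref{C1}.

For (ii), take the same $h$, with $\varrho=R/400$ and $p=(800\eps/(LR))^2$. A point outside $B(\xs,\varrho)$ has mean squared residual larger than $pL^2\varrho^2/4=\eps^2$.

For (iii), take $\varrho=\eps$ and
\[
h=\max\Bigl\{\frac2\kappa,\frac1{3\sqrt d}\Bigr\},\qquad p=\frac2{\kappa h}.
\]
Then $h\le1/4$, $p\le1$ and $pLh/2=\mu$. In \eqref{eq:master} we have $1/(ph^2)=\frac\kappa2\min\{\kappa/2,3\sqrt d\}$.

For (iv), use Lemma~\ref{lem:lower}(i) with $h=1/(3\sqrt d)$ and $\varrho=2\eps/L$. By \eqref{eq:growth}, the expected number of $\eps$-mistakes is at least $5n_*/6$.
\end{proof}

\begin{remark}[A common modulus]
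Suppose that every sample is $\mu$-strongly monotone, with $\kappa\ge8$ and $\eps\le R/400$. Taking $p=1$ and $h$ as in (iii) gives the lower bound $\Omega(\min\{\kappa^2,d\}\log(R/\eps))$ for \eqref{C3}. So the quadratic gap persists in this smaller class when $d\ge\kappa^2$. Conversely, \eqref{C1} with threshold $\mu\eps$ and $\beta=1/2$ implies \eqref{C3}. Theorem~\ref{thm:mono} and Remark~\ref{rem:sgd} thus give the upper bound $O(\min\{\kappa^2\log(R/\eps),\,d\log(d\kappa R/\eps)\})$.
\end{remark}

\subsection{Randomization is necessary for varying operators}

\begin{proposition}\label{prop:det}
For every deterministic single-call method and every integer $n<(LR/\eps)^{d-1}$, there is a sequence of affine monotone $L$-Lipschitz operators, with a common root in $B(x_0,R)$, on which the first $n$ rounds are all $\eps$-mistakes.
\end{proposition}

\begin{proof}
Answer $g_k=\eps e_d$ if $\ip{e_d}{\hx_k-x_0}\ge0$, and $g_k=-\eps e_d$ otherwise. Consider the $(d-1)$-dimensional ball $B(x_0,R)\cap(x_0+e_d^\perp)$. Comparing volumes shows that it is not covered by the $n$ balls $B(\hx_k,\eps/L)$. Choose an uncovered point $\xs$ in it.

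Then $v_k=\hx_k-\xs$ satisfies $\ip{g_k}{v_k}\ge0$ and $\|g_k\|\le L\|v_k\|$. Let $O_k$ be a planar rotation, through an angle at most $\pi/2$, that takes $v_k/\|v_k\|$ to $g_k/\|g_k\|$ and fixes the orthogonal complement of its plane. The operator $F_k(x)=(\eps/\|v_k\|)O_k(x-\xs)$ is monotone and $L$-Lipschitz. It vanishes at $\xs$ and satisfies $F_k(\hx_k)=g_k$.
\end{proof}

\subsection*{Comparison with PolyakEG}

Table~\ref{tab} collects the bounds. The single-call bounds for \eqref{C1} and for $\eps$-mistakes match up to absolute constants when $\eps\le LR/d$. Those for \eqref{C3} match when $\kappa\le\sqrt d$. They also match when $\kappa>\sqrt d$ and $d\kappa\le R/\eps\le\exp(e^{\sqrt d})$, since then $\ell\le3\log(R/\eps)$ and $\log\ell=O(\sqrt d)$.

\begin{table}[H]
\centering\footnotesize
\renewcommand{\arraystretch}{1.8}
\setlength{\tabcolsep}{4pt}
\caption{Bounds up to absolute constants, in the parameter ranges of Theorem~\ref{thm:lower}, with $\ell=\log(320d\kappa R/\eps)$. The two-call column follows from \eqref{eq:two}; its entry for \eqref{C3} assumes the samplewise condition.}\label{tab}
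\begin{tabular}{lccc}
\toprule
&Two-call PolyakEG&One call, lower bound&One call, upper bound\\
\midrule
\eqref{C1}&$\frac{L^2R^2}{\beta\eps^2}$&$\frac d\beta\log\frac{LR}\eps$&$\frac d\beta\log\frac{dLR}\eps$\\
\eqref{C2}&$\frac{L^2R^2}{\eps^2}$&$\frac{dL^2R^2}{\eps^2}$&$\frac{dL^2R^2}{\eps^2}\log\frac{dLR}\eps$\\
\eqref{C3}&$\kappa\log\frac R\eps$&$\kappa\min\{\kappa,\sqrt d\}\log\frac R\eps$&$\kappa\min\{\kappa\log\frac R\eps,\,(\sqrt d+\log\ell)\ell\}$\\
$\eps$-mistakes&$\frac{L^2R^2}{\eps^2}$&$d\log\frac{LR}\eps$&$d\log\frac{dLR}\eps$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For a fixed operator, the first call of PolyakEG can be replaced by a stored value without changing the order of convergence \cite{li}. For a stream of operators with a common root, no replacement achieves this. Relative to the two-call bounds, and up to logarithms, the missing call costs a factor $d$ for the mean squared sample residual and a factor $\min\{\kappa,\sqrt d\}$ for the distance under strong monotonicity. A random extrapolation with a Polyak-type correction shows that the cost is no larger.

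Two questions remain open here. One is to close the remaining logarithmic gaps in Table~\ref{tab}. The other is whether the optimal dependence on $d$ can be attained with $O(d)$ arithmetic per round. Proposition~\ref{prop:euclid} has that arithmetic cost, but its bound on the number of calls is quadratic in $d$.

\end{document}
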